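# Divergence Results for the Particle PHD Filter

Claude

*Autonomous unpublished manuscript*

***Abstract*— The particle implementation of the Probability Hypothesis Density (PHD) filter converges over any fixed number of scans. This article shows that it can fail over long horizons even when the target motion is strongly mixing and the data come from the filter's own model. For any constant survival and detection probabilities below but sufficiently close to one, we construct a time-homogeneous model on a very large finite state space on which the PHD recursion is chaotic. The model has positive transition probabilities, smooth positive likelihoods, uniform Poisson clutter and no spawning. Every infinitesimal perturbation has a positive mean logarithmic growth rate, and any two distinct initial intensities give filters that are a fixed distance apart for a positive expected fraction of the scans. Both properties persist for all nearby models. In the constructed models, following the PHD filter for $T$ scans to a fixed small accuracy takes $e^{\Theta(T)}$ particles, for almost every initial intensity, and $\Theta(T)$ bits of memory, for every initial intensity. The posterior intensity of the optimal multi-target filter can nevertheless be followed to any fixed long-run accuracy with finite memory.**

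## I. Introduction

The optimal Bayes filter for an unknown number of targets is too expensive for most applications. Mahler's PHD filter [1] keeps only an intensity and closes the recursion with a Poisson approximation at each scan. Clark and Bell [2] proved that its particle implementation has mean square error at most $c_{t|t}\|\varphi\|^2/N_t$ at scan $t$, for $N_t$ particles and a bounded test function $\varphi$. Related fixed-time results appear in [3], [4]. The constants $c_{t|t}$ grow from scan to scan, so these results leave open whether a tracker can run indefinitely with a fixed number of particles per target.

For a single target this is possible under strong mixing, because the filter forgets its past errors [5]. The closest earlier work on the PHD filter is by Caron, Del Moral, Pace and Vo [6]. They proved exponential stability and time-uniform error bounds in a regime of small clutter intensity and sufficiently high detection probability and birth rate. One might expect such restrictions to be unnecessary when the motion is mixing and the model is correct, since the optimal filter is then stable.

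This article shows that the expectation is false on an open set of models. The Poisson approximation itself can turn a stable filter into a chaotic one, and no choice of proposal density or resampling scheme repairs this. The known negative results are of a different kind. Kaijser's unstable filter [7] has noise-free observations and a transition matrix with zeros. The particle filter failures studied by Gerber [8] are rare events, which $O(\log T)$ particles suppress.

Several ideas are borrowed. Embedding arbitrary dynamics in a system of competing populations is in the spirit of Smale [9]. Noise is used to keep a strongly expanding map away from its critical points in [10], [11]. The robustness of growth that occurs in every direction goes back to Furstenberg and Kifer [12], and the particle lower bound is a two-point argument of Le Cam's type [13]. The statement about the optimal filter is a consequence of van Handel's stability theorem [14].

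Sections II and III give the notation and the model, and Section IV describes the algorithms. Section V states the results, which are proved in the appendices.

## II. Point Processes

The state space $\mathcal S$ is finite, with $d$ elements. The targets at time $t$ form a random counting measure $X_t$ on $\mathcal S$. The scan $Z_t$ is a finite set of $|Z_t|$ points in a bounded interval. The σ-algebra $\mathcal F_t$ is generated by the targets and scans up to time $t$.

Measures on $\mathcal S$ are row vectors and functions are column vectors. We write $\langle\mu,h\rangle=\sum_x\mu(x)h(x)$ and $\|\mu\|=\sum_x|\mu(x)|$, and $h\mu$ is the pointwise product. The positive and negative parts of $\log$ are $\log^+$ and $\log^-$. The constant $C$ may change from line to line.

## III. Multiple Target Tracking Model

We use the standard model without spawning. A target at $x$ survives and moves to $y$ with probability $\phi(x,y)=P_S(x)f(y|x)$. Births are Poisson with intensity $\gamma$. A target at $x$ is detected with probability $P_D(x)$ and then gives a measurement with density $g(z|x)$. Clutter is Poisson with intensity $\kappa(z)$. All these mechanisms are independent, and none depends on time.

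Put $\psi_z(x)=P_D(x)g(z|x)$ and $\nu=1-P_D$. We always assume that $\psi$, $\kappa$ and $1/\kappa$ are bounded. The data are always generated by the parameters that the filter uses.

### A. The PHD Filter

Write $\mu_t$ for the predicted intensity $D_{t|t-1}$ and $D_t$ for the updated intensity $D_{t|t}$. The recursion of [1] is

$$\mu_t=\gamma+D_{t-1}\phi,\qquad D_t=\nu\mu_t+\sum_{z\in Z_t}\frac{\psi_z\mu_t}{\Lambda_z},\qquad \Lambda_z=\kappa(z)+\langle\mu_t,\psi_z\rangle. \tag{1}$$

### B. Perturbations of the Filter

Let primes denote a second solution of (1) with the same scans. Define a matrix $G_t$ and signed measures $v_t$ by

$$uG_t=\nu u+\sum_{z\in Z_t}\left(\frac{\psi_zu}{\Lambda_z}-\frac{\langle u,\psi_z\rangle\,\psi_z\mu_t'}{\Lambda_z\Lambda_z'}\right),\qquad v_t=v_{t-1}\phi\, G_t. \tag{2}$$

Subtracting the two updates gives $D_t-D_t'=(\mu_t-\mu_t')G_t$. Hence $v_t=D_t-D_t'$ for all $t$ if this holds at $t=0$.

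A *start* is a deterministic choice of $(X_0,D_0,D_0',v_0)$ with $v_0\ne0$. It is a *tangent start* if $D_0'=D_0$, in which case $v_t$ is the derivative of $D_t$ with respect to $D_0$ in the direction $v_0$. We put

$$w_t=1+\|X_t\|+\|D_t\|+\|D_t'\|.$$

## IV. Particle PHD Filter Algorithm

The bootstrap form of the algorithm in [2], [3], with $N$ particles per target, is as follows.

**Step 0:** *Initialization.* Draw $N\max(1,\operatorname{int}\|D_0\|)$ independent particles from $D_0/\|D_0\|$, with equal weights summing to $\|D_0\|$. Here int is the nearest integer.

**Step 1:** *Prediction.* Multiply each weight by $P_S$ and move the particle according to $f$. Add $N$ independent particles from $\gamma/\|\gamma\|$, each of weight $\|\gamma\|/N$.

**Step 2:** *Update.* Apply the update in (1) to the particle measure. The result is the output $\hat D_t$.

**Step 3:** *Resampling.* Apply Step 0 to $\hat D_t$ and return to Step 1.

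The lower bounds cover two wider classes of algorithms.

- An *$N$-sample algorithm* is any measurable randomized procedure that sees $D_0$ only through $\|D_0\|$ and at most $N(1+\|D_0\|)$ independent draws from $D_0/\|D_0\|$. It knows the model and the scans exactly. This includes the algorithm above with any proposal densities and resampling rule that make no further use of $D_0$.
- A *$k$-bit algorithm* has a state $\sigma_t=\Phi_t(\sigma_{t-1},Z_t,\omega)\in\{0,1\}^k$, with $\sigma_0$ fixed, and an output $\hat D_t=\Psi_t(\sigma_t,\omega)$. Here $\omega$ is an independent random seed. The maps are arbitrary measurable functions and may depend on the model and on $D_0$.

Algorithms are assessed with $X_0$ Poisson of intensity $D_0$, through the failure rate

$$\mathcal E_T(\epsilon)=\frac1T\sum_{t=1}^T\Pr\big(\|\hat D_t-D_t\|>\epsilon\big). \tag{3}$$

## V. Divergence for the Particle PHD Filter Algorithm

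### A. Criteria for Divergence

A model is *invertible* if $\max P_S<1$, $\max P_D<1$ and $\phi$ is nonsingular. It is *expanding* if it is invertible and there is $\lambda>0$ such that, for every tangent start,

$$\liminf_{t\to\infty}t^{-1}E\log\|v_t\|\ge\lambda. \tag{4}$$

It is *separating* if there are $\delta,c_1,C>0$ such that, for all $X_0$, all $D_0\ne D_0'$ and all $T\ge1$,

$$\sum_{t=1}^T\Pr\big(\|D_t-D_t'\|>\delta\big)\ge c_1T-C\left(w_0+\log^+\frac1{\|D_0-D_0'\|}\right). \tag{5}$$

**Lemma 0**
For every model and every $u$, with $C=2\sup\psi/\inf\kappa$,

$$(\min\nu)\,\|u\|\le\|uG_t\|\le(1+C|Z_t|)\,\|u\|. \tag{6}$$

### B. Construction of a Chaotic Model

The construction begins with a bias of the update towards less detectable targets, which holds whatever the data are.

**Lemma 1**
Let two states $b,r$ have the same likelihood, with $P_D(b)=1/2$, $P_D(r)=1/4$ and $\mu_t(r)>0$. Then

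$$\frac{D_t(b)}{D_t(r)^2}\le\frac{\mu_t(b)}{\mu_t(r)^2}.$$

The right side can be multiplied by $8/9$ if no measurement falls in the support of the likelihood.

This bias can make the filter lose a real target. The target's later detections are then attributed to other states, whose masses are renormalized. Renormalization performs division, which is enough to make the filter approximate any smooth map.

Divide the measurement space into $d$ cells of unit length and write $z=(j,a)$, with cell $j$ and amplitude $a\in[1,2]$. Put $g_1(a)=2a/3$ and $g_2(a)=3a^2/7$, which are probability densities on $[1,2]$. Let $\Theta$ be the finite-dimensional family of models $\theta=(\gamma,\phi,\alpha_1,\alpha_2,\kappa)$ with $\alpha_1,\alpha_2\ge0$ and

$$\psi_{(j,a)}(x)=\alpha_1(x,j)g_1(a)+\alpha_2(x,j)g_2(a),\qquad \kappa(j,a)=\kappa_j>0. \tag{7}$$

The *reference model* $\theta_0\in\Theta$ has layers $\mathcal S_1,\dots,\mathcal S_\ell$ and one undetectable spare state $*$. Targets move cyclically from each layer to the next, and those in $\mathcal S_j$ can be detected only in cell $j$. For an integer $L<\ell-1$, the states are listed below. Births and transitions that are not mentioned are zero.

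- *Memory.* Each layer contains an undetectable state $m_j$. For $j<\ell$ we set $\phi(m_j,m_{j+1})=1$, except that $\phi(m_L,m_{L+1})=1/2$.
- *Carrier.* Targets are born at $b_1$ with intensity 1, pass through $b_1,\dots,b_{\ell-1}$ and die. Their detection probability is $1/2$ in layers $1,\dots,L$ and 1 afterwards.
- *Decoy.* Targets are born at $r_1$ with intensity 1, pass through $r_1,\dots,r_L$ and die. Their detection probability is $1/4$.
- *Circuit.* Layer $L$ contains an undetectable state $s$ with birth intensity $1/10$. Layers $L+1,\dots,\ell-1$ contain further states, called registers, which are either undetectable or *exposed* ($P_D=1$). The first registers are fed by $m_L$ and $s$, and later ones by the registers of the preceding layer. Lemma 2 supplies the transition probabilities.
- *Output.* The last layer is $\mathcal S_\ell=\{m_\ell,o_1,o_2\}$. Each $o_i$ has $P_D=1$ and is entered with probability one from an exposed register of its own. Each state of $\mathcal S_\ell$ moves to $m_1$ with probability $1/2$.

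Detected targets have amplitude density $g_1$, except that $o_2$ uses $g_2$. The clutter intensity is $\varepsilon$ in cells $L+1,\dots,\ell-1$ and 1 elsewhere.

Let $\xi_t=D_t(\mathcal S_\ell)$. The *cycle after $t$* consists of layer $j$ and cell $j$ at time $t+j$, for $j=1,\dots,\ell$. Within this cycle the filter depends on $D_t$ only through $\xi_t$. In particular,

$$\xi_{t+\ell}=\frac{\xi_t}4+\sum_{(\ell,a)\in Z_{t+\ell}}\frac{W(a)}{1+W(a)},\qquad W=W_1g_1+W_2g_2, \tag{8}$$

where $W_i=\mu_{t+\ell}(o_i)$ is a function of $\xi_t$ and the earlier measurements of the cycle.

**Lemma 2**
Let $F_1,F_2$ be positive $C^1$ functions on $[0,20]$ with $F_1+F_2<1$, and let $\eta>0$. There are a circuit and a number $0<\varepsilon\le1/(\ell-L)$, neither depending on $L$, with the following property. If $D_{t+L}(b_L)\le\varepsilon$ and each of the cells $L+1,\dots,\ell-1$ of the cycle holds exactly one measurement, then each map $\xi_t\mapsto W_i$ is within $\eta$ of $F_i$ in $C^1[0,20]$.

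**Lemma 3**
Let $A_t=\partial\xi_{t+\ell}/\partial\xi_t$ and $y_t=X_t(\mathcal S_\ell)^2+\xi_t/20$. There are an absolute constant $C_0$ and a choice of the circuit, $\varepsilon$ and $L$ such that

$$E[y_{t+\ell}\mid\mathcal F_t]-\tfrac12\le\tfrac58\left(y_t-\tfrac12\right), \tag{9}$$

$$E[\log^-|A_t|\mid\mathcal F_t]\le C_0(1+y_t), \tag{10}$$

$$E[\log|A_t|\mid\mathcal F_t]\ge1-(4C_0+2)\left(y_t-\tfrac12\right). \tag{11}$$

Fix this choice of $\theta_0$. It is highly degenerate, and the next two lemmas remove the degeneracy. Call $\theta\in\Theta$ *regular* if the following conditions hold:

- $\theta$ is invertible;
- $\gamma(*)=P_D(*)=0$, and $\phi(x,*)=0$ for $x\ne*$;
- all other entries of $\gamma$ and $\phi$ are positive;
- the rows $\alpha_1(x,\cdot)$, $x\ne*$, are linearly independent.

There are regular models arbitrarily close to $\theta_0$.

**Lemma 4**
Every regular model in a sufficiently small neighbourhood of $\theta_0$ is expanding.

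**Lemma 5**
Let $\mathcal M$ be expanding. Let $\mathcal M_n$ be invertible models on the same state space, with $\sup_n\max P_S<1$ and $\sup_n\|\gamma\|<\infty$, and let $\|\cdot\|_n$ be norms. Assume the following.

(i) There is $\beta>0$ such that $\|v_1\|_n\ge e^{-\beta}\|v_0\|_n$ in $\mathcal M_n$, for all $n$, all starts and all scans.

(ii) Take starts for infinitely many $\mathcal M_n$, with $w_0$ bounded, $\|D_0-D_0'\|\to0$ and $\|v_0\|_n=1$. Then there are a subsequence and a tangent start of $\mathcal M$ such that, for every $t$, $\|v_t\|_n$ converges in law to the corresponding $\|v_t\|$ in $\mathcal M$.

Then $\mathcal M_n$ is expanding and separating for all large $n$.

**Theorem 1**
(a) There is $p_0<1$ such that, for all $p_S,p_D\in(p_0,1)$, there is an expanding and separating finite-state model with these properties:

- $P_S\equiv p_S$ and $P_D\equiv p_D$;
- $\gamma(x)>0$ and $f(y|x)>0$ for all $x,y$;
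- the measurement space is $[0,1]$ and the clutter is uniform;
- the densities $g(\cdot|x)$ are smooth and positive, and all have positive derivative on some closed interval $I$ of positive length.

(b) Every model sufficiently close to an expanding model is expanding and separating. Closeness is entrywise for $\gamma,\phi$ and in $L^1$ for $\psi,\kappa$.

### C. The Cost of Approximation

Fix a model given by Theorem 1(a).

**Theorem 2**
There are $c,C>0$ with the following property. Given an $N$-sample algorithm for each $N\ge1$, for Lebesgue-almost every $D_0$ there is a finite $T_0$ such that

$$\mathcal E_T(c)\ge c\qquad\text{for all }N\ge1\text{ and all }T\ge T_0+C\log N. \tag{12}$$

For such $T$, the time average of $\sum_xE(\hat D_t(x)-D_t(x))^2$ is at least $c^3/d$. The long-run mean square error therefore does not tend to zero as $N\to\infty$.

**Theorem 3**
There is $c>0$ such that, for every $D_0$, there is $C$ for which every $k$-bit algorithm satisfies

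$$\mathcal E_T(c)\ge c\qquad\text{for all }T\ge C(1+k). \tag{13}$$

The last theorem shows that both bounds have the right order, and that the optimal filter has no comparable memory requirement.

**Theorem 4**
Fix $D_0$ and $\epsilon>0$.

(a) There is $C$ such that, for every $T\ge1$, the particle PHD filter with $N\ge e^{CT}$ has $\mathcal E_T(\epsilon)\le\epsilon$. So does some $k$-bit algorithm with $k\le CT$.

(b) For some finite $k$, there is a $k$-bit algorithm with

$$\limsup_{t\to\infty}E\big\|\hat D_t-E[X_t\mid Z_1,\dots,Z_t]\big\|\le\epsilon.$$

## VI. Discussion

The mean square error bound of [2] cannot be made uniform in time by assuming strong mixing, bounded positive likelihoods and a correct model. Some further restriction, such as the one in [6], is needed. The obstruction belongs to the PHD recursion: Theorem 3 applies to every implementation with bounded storage, including fixed-precision evaluation of (1). Measured by memory, the PHD filter can be harder to follow than the optimal filter that it was designed to replace.

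The examples are existence results. Their state spaces are extremely large, their clutter is heavy, and no useful values of $c$ or $p_0$ are obtained. Nothing is proved here about linear Gaussian models. The theorems concern how well an algorithm reproduces the PHD, and do not compare its estimates with the true targets. The restriction $p_D<1$ is necessary, since with $P_D\equiv1$ an empty scan resets the filter.

## Appendix I
## Proofs of Instability

We use an elementary inequality of Cartan–Remez type. Let $a$ have density at most 2 on $[1,2]$. Let $p(a)=c\prod_i(a-\zeta_i)$ be a nonzero real polynomial of degree at most 4, with largest absolute coefficient $[p]$. Then $[p]\le|c|\prod_i(1+|\zeta_i|)$. Considering $|\zeta|\ge3$ and $|\zeta|<3$ separately gives

$$\frac{|a-\zeta|}{1+|\zeta|}\ge\frac14\min(1,|a-\operatorname{Re}\zeta|).$$

Hence $\Pr(|p(a)|\le s[p])\le64s^{1/4}$ for $s>0$, and integration yields

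$$\big\|\log^+([p]/|p(a)|)\big\|_{L^2}\le22. \tag{14}$$

Now let $a_1,\dots,a_n$ be independent variables of this kind. Let $p_i,q_i$ be polynomials of degree at most 4 with $p_i(0)=0$, $q_i(0)=1$ and $1\le q_i\le B$ on $[1,2]$. For $S_0\ne0$, put $S_i=S_{i-1}+p_i(a_i)/q_i(a_i)$. The polynomial $S_{i-1}q_i+p_i$ has constant coefficient $S_{i-1}$. Applying (14) conditionally at each step, and then Minkowski's inequality, gives

$$\big\|\log^+(|S_0|/|S_n|)\big\|_{L^2}\le n(22+\log B). \tag{15}$$

In every model of $\Theta$, the amplitudes in a scan are independent with densities at most 2, given the past, the targets, and the cell and origin of each measurement.

### A. Proof of Lemma 0

In (2), the measure $(\nu+\sum_z\psi_z/\Lambda_z)u$ has norm exactly $\langle|u|,\nu\rangle+\Sigma$, where $\Sigma=\sum_z\langle|u|,\psi_z\rangle/\Lambda_z$. The remaining terms have total norm at most $\Sigma$, because $\|\psi_z\mu_t'\|\le\Lambda_z'$. Both bounds follow from the triangle inequality. ∎

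### B. Proof of Lemma 1

Let $\zeta=\sum_{z\in Z_t}g(z|b)/\Lambda_z-1\ge-1$. The update multiplies the mass at $b$ by $1+\zeta/2$ and the mass at $r$ by $1+\zeta/4$. We have $1+\zeta/2\le(1+\zeta/4)^2$. When $\zeta=-1$, the ratio of the two sides is $8/9$. ∎

### C. Proof of Lemma 2

A *program* is a list of functions $\chi_{-1}=1,\ \chi_0=1+\xi,\ \chi_1,\dots,\chi_k$ of $\xi\in[0,20]$ in which $\chi_i=p_i/(p_i+q_i)$ for $i\ge1$. Here $p_i,q_i$ are nonzero nonnegative linear combinations of earlier entries.

Let $\mathcal C$ be the set of all nonzero nonnegative combinations of the entries of programs, and let $\bar{\mathcal C}$ be its $C^1$ closure within the positive functions. Programs can be concatenated. Both sets are therefore closed under sums, positive multiples and the operation $(p,q)\mapsto p/(p+q)$. Since

$$\frac pq=\lim_{\epsilon\downarrow0}\frac1\epsilon\cdot\frac{\epsilon p}{\epsilon p+q},\qquad pq=\frac p{1/q},$$

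the set $\bar{\mathcal C}$ is also closed under quotients and products.

It contains $\vartheta=(1+\xi)/(2+\xi)$ and $1-\vartheta$. Every positive $C^1$ function on $[0,20]$ is $F(\vartheta)$ for some positive $F\in C^1[0,1]$. The Bernstein polynomials of $F$ are positive combinations of the products $\vartheta^i(1-\vartheta)^{n-i}$, and converge to $F$ in $C^1$. Thus $\bar{\mathcal C}$ contains every positive $C^1$ function.

Approximating $F_1$, $F_2$ and $1-F_1-F_2$, we obtain one program and three combinations $\tilde F_1,\tilde F_2,\tilde F_3$ of its entries such that $\tilde F_i/(\tilde F_1+\tilde F_2+\tilde F_3)$ is within $\eta/2$ of $F_i$ in $C^1$, for $i=1,2$.

We now realize this program with $\ell=L+k+2$. Suppose that a circuit cell holds one measurement, of amplitude $a$. The update divides the masses of the carrier and the exposed registers in that layer by their sum plus $\varepsilon/g_1(a)$. The other masses in the layer are unchanged. Consider first the ideal case in which the carrier mass and the terms $\varepsilon/g_1(a)$ are zero.

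For $1\le i\le k$, give layer $L+i$ undetectable registers with predicted masses $c_i\chi_{-1},\dots,c_i\chi_{i-1}$, and two exposed registers with predicted masses $c_ip_i$ and $c_iq_i$. After the update, the first exposed register holds $\chi_i$.

These predicted masses are nonnegative combinations of the updated masses in the preceding layer. For $i=1$ this holds because $m_L$ and $s$ have masses $\xi_t/2$ and $1/10$, and for $i>1$ it holds by induction. For small $c_i>0$ the required matrix has row sums at most $1/2$, so it is an admissible block of $\phi$.

In the same way, give layer $\ell-1$ three exposed registers with predicted masses $c_{k+1}\tilde F_i$, and connect the first two to $o_1,o_2$. In the ideal case $W_i=\tilde F_i/(\tilde F_1+\tilde F_2+\tilde F_3)$.

In general, $W_i$ is a rational function of $\xi_t$, of $D_{t+L}(b_L)$, and of the $k+1$ numbers $\varepsilon/g_1(a)\le3\varepsilon/2$. The latter quantities do not depend on $\xi_t$. When they vanish, all denominators are positive on $[0,20]$. Uniform continuity of $W_i$ and $\partial W_i/\partial\xi_t$ proves the lemma for small $\varepsilon$. ∎

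### D. Proof of Lemma 3

Condition on $\mathcal F_t$ and put $n=X_t(\mathcal S_\ell)$. All cells below belong to the cycle after $t$.

Carriers and decoys never reach $\mathcal S_\ell$. Hence $X_{t+\ell}(\mathcal S_\ell)$ is at most the sum of independent Binomial$(n,1/2)$ and Poisson$(1/10)$ variables, and its second moment is at most $0.6n^2+0.11$. By (8), the mean of $\xi_{t+\ell}$ is at most $\xi_t/4+n/2+1.1$. The mean of $y_{t+\ell}$ is therefore at most $\frac58y_t+0.165$, which gives (9).

Writing $\partial$ for $\partial/\partial\xi_t$, we have

$$A_t=\frac14+\sum_{(\ell,a)\in Z_{t+\ell}}\frac{\partial W(a)}{(1+W(a))^2}. \tag{16}$$

The numbers of measurements in cells $\ell-1$ and $\ell$ are both at most $M=n+\Pi$, where $\Pi$ is Poisson with mean at most 4. Since $o_1,o_2$ are fed by exposed registers, $W_1+W_2\le M$, so $W\le2M$ on $[1,2]$. Apply (15) with $S_0=1/4$ and $B=(1+2M)^2$. This gives

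$$E[\log^-|A_t|\mid\mathcal F_t]\le\log4+E[M(22+4M)\mid\mathcal F_t]\le C_0(1+n^2).$$

This proves (10), with $C_0$ independent of the circuit, of $\varepsilon\le1$ and of $L$.

Define $K$ by $\log K=26+200(3C_0+2)$. Apply Lemma 2 with $\eta=1/2$ and

$$F_1(\xi)=\frac{2+\cos12K\xi}6,\qquad F_2(\xi)=\frac{2+\sin12K\xi}6.$$

These satisfy $|\partial F_1|+|\partial F_2|\ge2K$.

Suppose that $n=0$ and $\xi_t\le20$. With probability $e^{-2.1}$, the cycle has exactly one carrier, no decoy and no birth at $s$. Given this event, cells $1,\dots,L$ are independent. Each is empty with probability $1/(2e)$ and holds $3/2$ measurements on average.

An update leaves the decoy with at most $3/4$ of its predicted mass plus the number of measurements in its cell. Hence $D_{t+L}(r_L)$ has mean at most 6. If $U$ of the $L$ cells are empty, Lemma 1 gives

$$D_{t+L}(b_L)\le(8/9)^U D_{t+L}(r_L)^2.$$

This tends to zero in probability as $L\to\infty$. Choose $L$ so that it is at most $\varepsilon$ with conditional probability at least $1/2$.

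Require also that the circuit cells contain no clutter and that cell $\ell$ contains exactly one false alarm. All these events together have probability at least $\frac12e^{-4.1}>1/200$. When they occur, Lemma 2 gives $|\partial W_1|+|\partial W_2|\ge K$, so $[\partial W]\ge3K/14$. Moreover $W\le2$, and (16) has a single term, whose amplitude is uniform and independent of $W$. Therefore

$$\log^+|A_t|\ge\log\left(|A_t|+\tfrac14\right)-\log\tfrac54\ge\log|\partial W(a)|-\log\tfrac{45}4.$$

By (14), the conditional mean of the right side is at least $\log K-26$. The indicator of $\{n=0,\ \xi_t\le20\}$ is at least $1-y_t$, so in all cases

$$E[\log^+|A_t|\mid\mathcal F_t]\ge(3C_0+2)(1-y_t).$$

Subtracting (10) gives (11). ∎

### E. Proof of Lemma 4

All starts in this proof are tangent starts. Constants may depend on $\theta_0$, and are uniform over a neighbourhood of it in $\Theta$.

*1) Moments.* In $\theta_0$ a target survives $\ell$ steps with probability at most $1/2$. The row sums of $\phi^t$ therefore decay geometrically, uniformly near $\theta_0$.

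The count $\|X_t\|$ is the number of surviving initial targets plus a Poisson variable of bounded mean. The count $|Z_t|$ is at most $\|X_t\|$ plus the number of false alarms. Finally, $D_t$ is at most $\gamma+D_{t-1}\phi$ plus a measure of mass $|Z_t|$. Minkowski's inequality gives, for some $\rho<1$ and all $t\ge1$,

$$\big\|w_t+|Z_t|\big\|_{L^4}\le C(1+\rho^tw_0). \tag{17}$$

In particular, $\limsup_tEw_t^3\le C_2$ for a constant $C_2$ independent of the start.

*2) A seminorm that cannot collapse.* Let $Q_\theta=\phi\operatorname{diag}(\nu)$. Let $H_0$ be the matrix whose columns are the indicators of $m_1,\dots,m_{\ell-1}$ and of $\mathcal S_\ell$. Then $Q_{\theta_0}H_0=H_0B_0$, where $B_0$ is a weighted cyclic permutation whose weights have product $1/4$.

Since $\nu(o_i)=0$, the memory loop is the only cycle in the graph of $Q_{\theta_0}$. All its other $d-\ell$ eigenvalues are therefore zero. For $\theta$ near $\theta_0$, let $\Pi_\theta$ be the spectral projection of $Q_\theta$ for the $\ell$ eigenvalues near those of $B_0$, and put $H_\theta=\Pi_\theta H_0$. The columns of $H_\theta$ span the range of $\Pi_\theta$. Also $Q_\theta H_\theta=H_\theta B_\theta$, where $H_\theta$ and $B_\theta$ are continuous in $\theta$.

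Let $|v|_\theta$ be the largest absolute entry of $vH_\theta$, and write $|v|_0$ when $\theta=\theta_0$. Then $|v|_\theta\le C\|v\|$ and $|vQ_\theta|_\theta\ge|v|_\theta/C$.

Suppose that $|v_0|_\theta>0$, and choose a column $h$ of $H_\theta$ with $|\langle v_0Q_\theta,h\rangle|=|v_0Q_\theta|_\theta$. By (2) and (7), $\langle v_1,h\rangle$ is a sum of the form treated in (15). It has $S_0=\langle v_0Q_\theta,h\rangle$ and denominators $\Lambda_z^2/\kappa_j^2\le Cw_0^2$. The numerators vanish at $a=0$ because $g_1$ and $g_2$ do. With (17), this gives

$$\big\|\log^+(|v_0|_\theta/|v_1|_\theta)\big\|_{L^2}\le Cw_0^2. \tag{18}$$

In particular, once $|v_t|_\theta$ is positive it remains positive almost surely.

*3) Growth in the reference model.* For $k\ge1$ put

$$\tau=(k+1)\ell,\qquad V(v)=2\log|v|_\theta-\log\|v\|,\qquad \Delta=V(v_\tau)-V(v_0).$$

We show that in $\theta_0$, whenever $|v_0|_0>0$,

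$$E\Delta\ge k-C_1w_0^2, \tag{19}$$

with $C_1$ independent of $k$.

Put $\dot\xi_t=v_t(\mathcal S_\ell)$, so that $\dot\xi_{t+\ell}=A_t\dot\xi_t$. The memory states hold scaled earlier values of $\xi$. There are therefore constants $\omega_i\in\{\frac14,\frac12,1\}$ such that

$$|v_t|_0=\max_{1\le i\le\ell}\omega_i|\dot\xi_{t-\ell+i}|,\qquad t\ge\ell. \tag{20}$$

Let $i$ attain this maximum at $t=\ell$. It is $\mathcal F_\ell$-measurable, and

$$\log|v_\tau|_0\ge\log|v_\ell|_0+\sum_{n=0}^{k-1}\log|A_{i+n\ell}|.$$

The term $n=0$ is at least $-\sum_{j=1}^\ell\log^-|A_j|$. Its mean is at least $-Cw_0^2$, by (10), (17) and $y_t\le w_t^2$. For $n\ge1$, conditioning on $\mathcal F_\ell$ and using (9) and (11) gives

$$E\log|A_{i+n\ell}|\ge1-C(5/8)^{n-1}\sum_{j=1}^\ell Ey_{j+\ell}.$$

Using (18) for the first $\ell$ steps, we obtain

$$E\log|v_\tau|_0\ge\log|v_0|_0+k-Cw_0^2. \tag{21}$$

On layer $j$, $v_\tau$ equals $\dot\xi_{\tau-j}$ times the tangent vector started from a unit mass at $m_\ell$ at time $\tau-j$. Also $v_\tau(*)=0$. By (6) and (20), for every $v_0$,

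$$\|v_\tau\|\le4\ell\,|v_{\tau-1}|_0\prod_{t=\tau-\ell+1}^{\tau}(1+C|Z_t|). \tag{22}$$

Together with (17) and (18), this gives $E\log(\|v_\tau\|/|v_\tau|_0)\le Cw_0^2$. Since $|v_0|_0\le\|v_0\|$, we have $V(v_0)\le\log|v_0|_0$. Hence (21) implies (19).

*4) Growth in nearby models.* By (6), (17) and (18), the negative part of $\Delta$ satisfies

$$\|\Delta^-\|_{L^2}\le C_3\tau w_0^2, \tag{23}$$

uniformly near $\theta_0$. Fix an integer $k\ge(C_1+1)C_2+2$. We claim that, for $\theta$ close enough to $\theta_0$, every start with $|v_0|_\theta>0$ satisfies

$$E\Delta\ge k-1-(C_1+1)w_0^3. \tag{24}$$

This follows from (23) when $w_0>k+C_3\tau$. If the claim is false, there are thus $\theta_n\to\theta_0$ and starts violating (24), with $w_0^n$ bounded and, after scaling, $\|v_0^n\|=1$. Pass to a subsequence along which the starts converge.

The laws of $Z_1,\dots,Z_\tau$ converge in total variation. We can therefore couple the models so that $v_\tau^n\to v_\tau$ in probability, where $v_\tau$ belongs to $\theta_0$ and the limiting start. There are two cases.

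If $|v_0|_0>0$, then $\Delta_n\to\Delta$ in probability, and $\Delta$ satisfies (19).

If $|v_0|_0=0$, then $\Delta_n\to+\infty$ in probability. Indeed, on $\{v_\tau\ne0\}$, (22) and (18) show that $|v_\tau|_0>0$ almost surely. There $V(v_\tau^n)$ has a finite limit, while $V(v_0^n)\to-\infty$. On $\{v_\tau=0\}$, write

$$\Delta_n=2\log\big(|v_\tau^n|_{\theta_n}/|v_0^n|_{\theta_n}\big)-\log\|v_\tau^n\|.$$

The negative part of the first term is tight by (17) and (18), and $-\log\|v_\tau^n\|\to+\infty$.

By (23), the variables $\Delta_n^-$ are uniformly integrable. Fatou's lemma gives a contradiction in both cases, which proves (24).

The Markov property and the choice of $k$ now give $\liminf_tE[V(v_{t+\tau})-V(v_t)]\ge1$. Since $V(v)\le\log\|v\|+C$, inequality (4) holds with $\lambda=1/\tau$ whenever $|v_0|_\theta>0$.

*5) Growth in every direction.* Let $\theta$ also be regular. Near $\theta_0$, the spectral radius of $Q_\theta$ exceeds $Q_\theta(*,*)$, so it is the Perron root of the positive block indexed by $\mathcal S\setminus\{*\}$. It has a right eigenvector $h$ that is positive off $*$ and lies in the range of $\Pi_\theta$. Thus $\langle v,h\rangle\ne0$ implies $|v|_\theta>0$.

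By Lemma 0 and invertibility, $u=v_{t-1}\phi$ is never zero. If $u$ is supported on $*$, then $v_t=u$, and $v_t\phi$ is nonzero off $*$. If $u$ is nonzero off $*$, linear independence gives a cell $j$ with

$$\sum_xu(x)h(x)\alpha_1(x,j)\ne0.$$

A measurement $(j,a)$ then contributes to $\langle v_t,h\rangle$ a rational function of $a$ whose derivative at $a=0$ is nonzero. Such a function takes each value finitely often. Hence $\langle v_t,h\rangle\ne0$ almost surely if cell $j$ is nonempty, which has conditional probability at least $1-e^{-\kappa_j}$.

It follows that $\sigma=\min\{t:|v_t|_\theta>0\}$ is finite almost surely. Take $\|v_0\|=1$. Lemma 0 gives $t^{-1}\log\|v_t\|\ge-\beta$ for some $\beta>0$ depending on $\theta$. Conditioning at time $\sigma$ and using Fatou's lemma gives, for every $n$,

$$\liminf_tt^{-1}E\log\|v_t\|\ge\tau^{-1}\Pr(\sigma\le n)-\beta\Pr(\sigma>n).$$

Letting $n\to\infty$ completes the proof. ∎

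### F. Proof of Lemma 5

We first need a moment bound that does not depend on the clutter. In an update, the expected mass contributed by false alarms is

$$\int\kappa(z)\frac{\langle\mu_t,\psi_z\rangle}{\Lambda_z}\,dz\le\langle\mu_t,P_D\rangle,$$

and each target contributes at most one. Hence $E\|D_t\|\le E\|\mu_t\|+E\|X_t\|$. The uniform bounds on $P_S$ and $\gamma$ then give

$$Ew_t\le C_4(1+\rho^tw_0), \tag{25}$$

with $C_4$ and $\rho<1$ independent of $n$.

Let $2\lambda$ be the rate in (4) for $\mathcal M$, and put $R=2C_4(\beta+\lambda)/\lambda$. Call a start of $\mathcal M_n$ *good* if $w_0\le R$ and $\|D_0-D_0'\|\le1/n$. We claim that, for all large $n$, each good start has a time $1\le\tau\le n$ with

$$E\log(\|v_\tau\|_n/\|v_0\|_n)\ge\lambda\tau. \tag{26}$$

Otherwise, apply (ii) to a sequence of normalized counterexamples. By (i) and Fatou's lemma, the limiting tangent start of $\mathcal M$ satisfies $E\log\|v_\tau\|\le\lambda\tau$ for every $\tau$. This contradicts (4).

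Fix a large $n$ and divide time into blocks. If the configuration at the beginning of a block is good, its length is the least $\tau$ satisfying (26). Otherwise its length is one. The conditional mean increase of $\log\|v_t\|_n$ over a block is at least $\lambda$ times its length, less $\beta+\lambda$ if the configuration is not good.

Sum over the blocks up to the first endpoint exceeding $T-n$, and use (i) for the remaining steps. By (25) and Markov's inequality,

$$(\beta+\lambda)\sum_{t<T}\Pr(w_t>R)\le\lambda T/2+Cw_0.$$

Since all norms are equivalent, we obtain, with $C$ depending on $n$,

$$E\log\|v_T\|\ge\log\|v_0\|+\frac{\lambda T}2-Cw_0-(\beta+\lambda)\sum_{t=1}^T\Pr\big(\|D_t-D_t'\|>1/n\big). \tag{27}$$

For a tangent start the last sum vanishes, which gives (4). For $v_0=D_0-D_0'$ the left side is at most $Ew_T\le Cw_0$, which gives (5) with $\delta=1/n$. ∎

### G. Proof of Theorem 1

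*Part (b).* Let $\mathcal M_n\to\mathcal M$ in the stated sense, with $\mathcal M$ expanding. We apply Lemma 5 with $\|\cdot\|_n=\|\cdot\|$. For large $n$ the models are invertible, and (i) follows from Lemma 0.

For (ii), pass to a subsequence along which the starts converge and $\psi,\kappa$ converge almost everywhere. Then (1) and (2) converge for almost every finite sequence of scans. The laws of these scans converge in total variation, so (ii) holds. Since the sequence was arbitrary, (b) follows.

*Part (a).* By Lemma 4, there is a regular model that is expanding and remains so when $\phi(*,*)$ is replaced by any smaller positive number. Choose $p_0<1$ larger than $\max P_S$, $\max P_D$ and $1-\phi(*,*)$. Given $p_S,p_D\in(p_0,1)$, reset $\phi(*,*)=p_S(1-p_D)$ and call the result $\mathcal M$.

Define $\mathcal M_n$ by the following changes. Set $\gamma_n(*)=1$ and, for $x\ne*$,

$$\phi_n(x,*)=p_S-P_S(x),\qquad \phi_n(*,x)=\frac{\phi(*,x)}n,\qquad \phi_n(*,*)=p_S-\sum_{x\ne*}\phi_n(*,x).$$

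Add two cells of unit length.

- The first has clutter intensity $n$, with $\psi_z(x)=p_D-P_D(x)$ for $x\ne*$ and $\psi_z(*)=0$.
- The second has clutter intensity $1/n$, with $\psi_z(*)=p_D$ and $\psi_z(x)=0$ for $x\ne*$.

The model $\mathcal M_n$ has constant survival and detection probabilities $p_S,p_D$. All entries of $\gamma_n$ and $\phi_n$ are positive.

Let $J_n$ be the diagonal matrix that divides the coordinate $*$ by $n$, and put $\|v\|_n=\|vJ_n\|$. The state $*$ shares no cell with another state, so $J_n$ commutes with $G_t$. Hence

$$v_tJ_n=(v_{t-1}J_n)(J_n^{-1}\phi_nJ_n)G_t.$$

The matrices $J_n^{-1}\phi_nJ_n$ converge to $\phi$ with its entry $(*,*)$ replaced by $p_S$. This limit is block triangular and nonsingular. For large $n$, $\mathcal M_n$ is therefore invertible, and Lemma 0 gives (i).

To check (ii), pass to a subsequence along which $X_0$, $D_0$ and $v_0J_n$ converge. Start $\mathcal M$ from these limits, with $X_0(*)$ and $D_0(*)$ replaced by zero. Over a fixed horizon, all masses and target counts are tight by (25), and the following statements hold.

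- The probability that any target moves from $*$ to another state tends to zero. The measurements in the original cells can thus be coupled with those of $\mathcal M$. The filter mass passed from $*$ to other states also tends to zero.
- The first new cell holds $n(1+o(1))$ measurements, in probability. Off $*$, it contributes $(p_D-P_D)\mu_t+o(1)$ to (1) and $(p_D-P_D)u+o(1)$ to (2). Added to the factor $1-p_D$, this restores the factor $1-P_D$ of $\mathcal M$.
- In the second new cell, $\Lambda_z,\Lambda_z'\ge p_D$, and each measurement adds $p_D/(n\Lambda_z\Lambda_z')$ to $G_t(*,*)$. Hence $G_t(*,*)\to1-p_D$. In the limit, the coordinate $*$ of $v_tJ_n$ is multiplied at each step by $p_S(1-p_D)$, as it is in $\mathcal M$.

By induction on $t$, both filters converge off $*$ to the filter of $\mathcal M$, and $v_tJ_n$ converges to its tangent vector, in probability. This is (ii). By Lemma 5, $\mathcal M_n$ is expanding for large $n$.

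Fix such an $n$. Map the measurement space onto $[0,1]$ by the normalized cumulative clutter intensity. This makes the clutter uniform. It leaves the filter unchanged, since (1) involves $\psi_z$ and $\kappa(z)$ only through their ratio. Finally, approximate each $g(\cdot|x)$ in $L^1$ by a smooth positive density with positive derivative at 0. Part (b) completes the proof. ∎

## Appendix II
## Proofs of Approximation Bounds

### A. Proof of Theorem 2

Take $\delta,c_1$ from (5) and put $c=\min(\delta/2,c_1/6)$. Fix a direction of total mass zero, and consider a line segment of nonnegative intensities in that direction, all of mass $m>0$. Below, $C_m\ge1$ denotes constants that may depend on $m$. Let $B_{N,T}$ be the set of points on the segment for which the $N$th algorithm has $\mathcal E_T(c)<c$.

For $D_0,D_0'$ on the segment, the two joint laws of $X_0$ and the initial draws differ in total variation by at most $C_mN\|D_0-D_0'\|$. The same bound holds for the joint laws of all scans and outputs, since these are then generated by the same mechanism.

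Suppose that $D_0,D_0'$ are distinct points of $B_{N,T}$ and that this bound is at most $c$. If $\|D_t-D_t'\|>\delta$, the output is farther than $c$ from at least one of the two filters. Under the law associated with $D_0$, it follows that

$$\sum_{t=1}^T\Pr(\|D_t-D_t'\|>\delta)\le3cT\le c_1T/2.$$

Averaging (5) over $X_0$ now gives $\|D_0-D_0'\|\le C_me^{-c_2T}$, where $c_2>0$ depends only on the model.

Cover the segment by at most $C_mN$ intervals short enough for this argument to apply. Then $B_{N,T}$ has measure at most $C_mNe^{-c_2T}$. These measures are summable over $N\ge1$ and $T\ge(3/c_2)\log N$. By the Borel–Cantelli lemma, almost every point of the segment belongs to only finitely many of these sets. This proves (12) on the segment, and Fubini's theorem proves it for almost every $D_0$. ∎

### B. Proof of Theorem 3

With probability $p_1>0$, the first scan contains a false alarm in $I$. On this event, choose one such false alarm at random and call it $a$. Let $\mathcal H$ be generated by the event, by $\omega,X_0,X_1$, and by the other measurements of $Z_1$. Given $\mathcal H$, the point $a$ is uniform on $I$, and the value of $\sigma_1$ partitions $I$ into at most $2^k$ sets.

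Draw $a'$ uniformly from the set containing $a$, using fresh randomness. Let $D_t'$ be the PHD filter obtained by replacing $a$ with $a'$, and put $D_t'=D_t$ off the event. The replacement preserves both the outputs and the joint law of the seed and the scans. Hence

$$\Pr(\|D_t-D_t'\|>\delta)\le2\Pr(\|\hat D_t-D_t\|>\delta/2). \tag{28}$$

Summing over the sets of the partition gives

$$\Pr(|a-a'|\le s\mid\mathcal H)\le2^{k+1}s/|I|.$$

The mass that $a$ contributes to $D_1$ is $\langle\mu_1,\psi_a\rangle/(\kappa+\langle\mu_1,\psi_a\rangle)$. Its derivative in $a$ is bounded below by a positive constant on $I$. Taking $s=2^{-k-2}|I|$ shows that $\|D_1-D_1'\|\ge2^{-k}/C$ with probability at least $p_1/2$.

Given $X_1$, later scans are independent of all these choices. Apply (5) from time 1 on this event and combine it with (28):

$$2T\,\mathcal E_T(\delta/2)\ge\tfrac12p_1c_1T-C(1+k).$$

The theorem follows with $c=\min(\delta/2,\ p_1c_1/8)$. ∎

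### C. Proof of Theorem 4

*Part (a).* Let $\hat\mu_t$ be the particle measure after Step 1. Put $\hat D_0=D_0$ and $\eta_t=\|\hat\mu_t-\gamma-\hat D_{t-1}\phi\|$. The means $E|Z_t|$ are bounded, and

$$\|\hat D_t\|\le\|\gamma\|+p_S\|\hat D_{t-1}\|+|Z_t|,$$

so the means $E\|\hat D_t\|$ are bounded too. Each sampling step uses at least $N$ conditionally independent draws on a finite set. Thus $E\eta_t\le C/\sqrt N$. By Lemma 0,

$$\max_{t\le T}\|\hat D_t-D_t\|\le\exp\Big(C\sum_{t\le T}|Z_t|\Big)\sum_{t\le T}\eta_t. \tag{29}$$

By Markov's inequality, with probability at least $1-\epsilon$ the two sums are at most $CT/\epsilon$ and $CT/(\epsilon\sqrt N)$ respectively. This proves the particle bound.

For the memory bound, evaluate (1), round each coordinate down to a multiple of $2^{-j}$, and cap it at $2^j$. This uses at most $d(2j+1)$ bits. The cap is inactive if $\|D_0\|+T\|\gamma\|+\sum_{t\le T}|Z_t|\le2^j$, and then (29) holds with $\eta_t=d2^{-j}$. It suffices to take $j$ to be a large multiple of $T$.

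*Part (b).* We use the following case of [14, Theorem 5.2]. Suppose that a hidden Markov model on Polish spaces has an aperiodic positive Harris recurrent signal, and a strictly positive observation density with respect to a fixed measure. Then optimal filters with any two initial laws merge in total variation almost surely.

Here $X_t$ is an irreducible aperiodic chain on a countable set. Its stationary law $\pi$ is Poisson with intensity $\sum_{n\ge0}\gamma\phi^n$. The density of $Z_t$ with respect to the clutter law is at least $(1-p_D)^{\|X_t\|}>0$. The theorem therefore applies.

The second moments of $\|X_t\|$ are bounded. Up to an arbitrarily small error, uniform in $t$, we may thus replace $X_t$ by $Y_t=X_t\mathbf 1\{\|X_t\|\le R\}$. By merging, it is then enough to approximate the bounded variable $E^\pi[Y_t\mid Z_1,\dots,Z_t]$.

Choose refining finite partitions of the space of scans that generate its σ-algebra. Let $\hat D_t$ be the stationary conditional expectation of $Y_t$ given which sets of the $j$th partition contain the last $j$ scans. For $t\ge j$, this is computed by a finite shift register.

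In the two-sided stationary model, martingale convergence shows that $\hat D_t$ tends in $L^2$ to $E^\pi[Y_t\mid Z_s,\ s\le t]$ as $j\to\infty$. For $t\ge j$, the σ-algebra $\sigma(Z_1,\dots,Z_t)$ lies between these two conditioning σ-algebras. The stationary $L^2$ distance between $\hat D_t$ and $E^\pi[Y_t\mid Z_1,\dots,Z_t]$ therefore tends to zero, uniformly in $t\ge j$.

Finally, $\pi$ charges every configuration, so the actual law of the process is absolutely continuous with respect to the stationary law. The variables are bounded, so the same uniform convergence holds in $L^1$ under the actual law. ∎

## References

[1] R. Mahler, "Multitarget Bayes filtering via first-order multitarget moments," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 39, no. 4, 2003.

[2] D. E. Clark and J. Bell, "Convergence results for the particle PHD filter," *IEEE Trans. Signal Process.*, vol. 54, no. 7, 2006.

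[3] B.-N. Vo, S. Singh, and A. Doucet, "Sequential Monte Carlo methods for multi-target filtering with random finite sets," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 41, no. 4, 2005.

[4] A. M. Johansen, S. S. Singh, A. Doucet, and B.-N. Vo, "Convergence of the SMC implementation of the PHD filter," *Methodol. Comput. Appl. Probab.*, vol. 8, 2006.

[5] P. Del Moral and A. Guionnet, "On the stability of interacting processes with applications to filtering and genetic algorithms," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 37, 2001.

[6] F. Caron, P. Del Moral, M. Pace, and B.-N. Vo, "On the stability and the approximation of branching distribution flows, with applications to nonlinear multiple target filtering," *Stoch. Anal. Appl.*, vol. 29, no. 6, 2011.

[7] T. Kaijser, "A limit theorem for partially observed Markov chains," *Ann. Probab.*, vol. 3, 1975.

[8] M. Gerber, "Safety of particle filters: Some results on the time evolution of particle filter estimates," arXiv:2503.21334, 2025.

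[9] S. Smale, "On the differential equations of species in competition," *J. Math. Biol.*, vol. 3, 1976.

[10] Z. Lian and M. Stenlund, "Positive Lyapunov exponent by a random perturbation," *Dynamical Systems*, vol. 27, 2012.

[11] A. Blumenthal, J. Xue, and L.-S. Young, "Lyapunov exponents for random perturbations of some area-preserving maps including the standard map," *Ann. of Math.*, vol. 185, 2017.

[12] H. Furstenberg and Y. Kifer, "Random matrix products and measures on projective spaces," *Israel J. Math.*, vol. 46, 1983.

[13] L. Le Cam, "Convergence of estimates under dimensionality restrictions," *Ann. Statist.*, vol. 1, 1973.

[14] R. van Handel, "The stability of conditional Markov processes and Markov chains in random environments," *Ann. Probab.*, vol. 37, no. 5, pp. 1876–1925, 2009.
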